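# TRANSVERSALITY AND CONDITIONS FOR A MINIMUM FOR RANDOM SIGN POLYNOMIALS OF LARGE FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

TABLE OF CONTENTS

1. Introduction
2. Preliminary theorems on integer polynomials
3. The distribution of the derivatives at one point
4. A transversality theorem
5. Conditions for a minimum after a perturbation by signs
6. The probability of property Q

List of references

## 1. Introduction.

Karush [1] found necessary conditions and sufficient conditions for a relative minimum of $f(x_1,\dots,x_n)$ subject to

$$g_\alpha(x)\ge 0\qquad(\alpha=1,\dots,m).$$

His multiplier rule rests on *property Q*: each direction allowed by the linearized constraints is tangent to a feasible arc. In his Section 3 he asked how probable this property is. There is also a gap between his necessary and his sufficient conditions of the second order, and one may ask how often a problem falls into it.

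Call a feasible point *nondegenerate* if the following hold, where $\alpha$ runs over the constraints vanishing there.

(a) The gradients $\nabla g_\alpha$ are linearly independent.

(b) If $L=f+\sum l_\alpha g_\alpha$ has zero gradient at the point, then no $l_\alpha$ is zero, and the Hessian form of $L$ is nonsingular on the subspace orthogonal to the $\nabla g_\alpha$.

At such a point property Q holds, since the $g_\alpha$ are part of a system of local coordinates. Moreover the necessary conditions [1, Corollary to Theorem 5:1] and the sufficient conditions [1, Theorem 6:1] are then equivalent.

For data drawn from a continuum, nondegeneracy has probability one. Results of this kind come from Sard's theorem and Thom's transversality theorem [2], or from elimination theory; see Spingarn and Rockafellar [3], Nie [4], and, for families of constraints, [5], [6]. They give no information about coefficients drawn from a fixed finite set. Counting the zeros of a discriminant does not help. For one polynomial of degree $d\geq3$ the discriminant already has degree $(n+1)(d-1)^n$, so that argument calls for a number of random bits of order $n$ in each coefficient.

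We shall show that one bit in each coefficient is enough when the degree is a sufficiently large constant. A *sign polynomial* of degree $d$ is $\sum_{|\beta|\le d}\xi_\beta x^\beta$, where the $\xi_\beta$ are independent and uniform on $\{-1,1\}$. In each of the following results $d$ is fixed and sufficiently large, and $n$ tends to infinity.

- **Transversality (Theorem 4:2).** Fix an order $k$, and any real algebraic condition of codimension greater than $n$ on the derivatives of orders at most $k$ of a system of sign polynomials. Suppose that the size of the system and the degrees of the equations of the condition are at most $n^A$, and that $d$ is large in terms of $k$ and $A$. With probability at least $1-n^{-An}$ the condition is met nowhere in $[1,2]^n$. The theorem also covers larger regions and allows a Lipschitz term to be added.
- **Arbitrary problems (Theorem 5:1).** Take any problem of class $C^3$ on a cube, with polynomial bounds on $m$ and on the derivatives. Adding small multiples of sign polynomials, of a degree depending on these bounds, makes all its feasible points in the open cube nondegenerate with probability at least $1-n^{-n}$.
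- **Karush's question (Theorem 6:1).** Let $f,g_1,\dots,g_m$ be independent sign polynomials whose degree exceeds an absolute constant. For every $m$, all feasible points in $\mathbb R^n$ are nondegenerate with probability at least $1-e^{-cn}$.

The first result is the form of Thom's theorem in which a condition is avoided altogether. Only real points are considered. We do not compute the least admissible degree, and we claim nothing for quadratic or cubic problems.

The earlier work on discrete coefficients known to me treats particular degeneracies. For singular matrices see Tikhomirov [7], Campos, Jenssen, Michelen and Sahasrabudhe [8], and Hu, Song and Wu [9]. The closest nonlinear result is Nguyen's [10], on double roots of square systems in many variables. The condition estimates of [11] require small-ball bounds which signs do not satisfy. Ono and Swaminathan [12] prove that sign hypersurfaces are usually smooth in the opposite regime, with $n$ fixed and $d\to\infty$.

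We borrow from Rudelson and Vershynin [13] the separate treatment of nearly sparse points and the sorting of other points by an approximate denominator. Estimating the exceptional points by making them random follows [7], [8]. The main new step is Lemma 2:3, which leads to a comparison of all the derivatives at a point, jointly, with a continuous random vector. Its use of bounded integer test vectors is akin to an argument of Kuperberg, Lovett and Peled [14]. Poonen [15] separates derivatives by a different device over finite fields.

Sections 2 to 4 prove the transversality theorem, and Sections 5 and 6 apply it. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Euclidean distance to the nearest integer point. An algebraic set has *degree at most* $\Delta$ if it is the common real zero set of polynomials of degree at most $\Delta$. Besides standard inequalities, three known results will be used.

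**THEOREM 1:1** (Banaszczyk [16]). *If every nonzero vector of the dual of a full lattice in $\mathbb R^p$ has length at least $1$, then every point of $\mathbb R^p$ is within $p/2$ of the lattice.*

**THEOREM 1:2** (Basu and Lerario [17]). *Let $\Sigma\subset\mathbb R^p$ be algebraic, of degree at most $\Delta$ and codimension at least $q$. In any ball of radius $\sigma$, the proportion of points within $\eta$ of $\Sigma$ is at most*
$$4(4p\Delta\eta/\sigma)^q\,\bigl(1+(4\Delta+1)\eta/\sigma\bigr)^{p-q}.$$

Hence this proportion is always at most $11(5p\Delta\eta/\sigma)^q$.

**THEOREM 1:3** (Vapnik and Chervonenkis, see [18, Theorem 12.5]; Warren [19]). *Suppose a class of events cuts at most $\Pi$ subsets out of any $M$ points. In $M$ independent trials, the probability that the frequency of some event of the class differs from its probability by more than $t$ is at most $8\Pi e^{-Mt^2/32}$. Further, $M\ge v$ polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta M/v)^v$ sign patterns, zero signs included.*

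## 2. Preliminary theorems on integer polynomials.

In Sections 2 to 4 we fix integers $k,A\ge1$ and a number $0<\delta\le1$. The letter $C$ denotes constants which **depend only on $k$ and $A$**. We put $B=\lceil C_1/\delta\rceil$ and fix $d\ge C_0/\delta$. Here $C_1$ is large in terms of $k,A$, and $C_0$ is then large in terms of $k,A,C_1$. Finally $n$ is large in terms of all these numbers. In particular, a factor depending on $d$, or a fixed power of $\log n$, may be absorbed in $n^C$.

Let $1\le R\le n$, and put
$$T=n^B,\qquad D_0=T^n,\qquad s=\lfloor\delta n/4\rfloor .$$
Fix disjoint sets $I_1,I_2$ of $s$ indices each. Let $\Omega$ be the set of points satisfying
$$|x|\le2R,\qquad \frac{R}{2\sqrt n\log n}\le|x_i|\le\frac{2R\log n}{\sqrt n}\quad(i\in I_1\cup I_2).$$
Let $u(x)$ be the matrix $(x_ix_j)_{i\in I_1,j\in I_2}$, regarded as a vector of $\mathbb R^{s^2}$. For $T\le D\le D_0$, a point $x\in\Omega$ will be called *$D$-free* if
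$$\|tu(x)\|\ge\tfrac12\quad\text{for all integers }t\text{ with }T\le t<D.$$

**LEMMA 2:1.** *Let $\mathcal R$ be the set of $x$ with $|x|\le 2R$ such that $\|tu(x)\|\le2$ for some integer $t\in[T,D_0]$. Its volume is at most $(2n)^nT^{-s/3}$.*

Let $\Xi$ be an $s\times s$ matrix with independent entries equal to $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$. Then
$$\mathbb E\,e^{2\pi i\langle\Xi,y\rangle}=\prod_{i,j}\bigl(1-\tfrac12\sin^2\pi y_{ij}\bigr)\ge e^{-\pi^2\|y\|^2}.$$
Put $y=tu(x)$ and integrate against $e^{-\pi|x|^2/4R^2}$. The integral in $x$ is Gaussian. It shows that the volume belonging to one value of $t$ is at most an absolute constant times
$$(2R)^n\,\mathbb E\det\bigl(I+16R^4t^2\,\Xi^{\mathsf T}\Xi\bigr)^{-1/2}.$$
If $\Xi$ has rank $r$, it has a nonzero integer minor of order $r$, and the determinant is at least $t^{2r}$.

A row of $\Xi$ lies in a given subspace of dimension at most $s/2$ with probability at most $(3/4)^{s/2}$, since in that subspace at least half of the coordinates are determined by the others. Exposing the rows in turn, we find that the rank is less than $s/2$ with probability at most $2^s(3/4)^{s^2/4}$. The expectation is therefore at most $t^{-s/2}+2^s(3/4)^{s^2/4}$. Summation over $T\le t\le T^n$ proves the lemma.

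**LEMMA 2:2.** *Let $x$ be $D$-free, with $D\ge2T$. For every real $y$ there are an integer matrix $M$ and an integer $M_0$ such that*
$$|M|\le2Tn^2,\qquad|\langle M,u(x)\rangle+M_0-y|\le n^2/D.$$

Write $u=u(x)$. An integer $1\le t<T$ has a multiple $jt\in[T,2T)$ with $j\le T$. Hence $\|tu\|\ge1/(2T)$ for all integers $0<|t|<D$. The lattice of vectors
$$\bigl(M/(2T),\ D(\langle M,u\rangle+M_0)\bigr)$$
has as its dual the lattice of vectors $\bigl(2T(v-tu),\,t/D\bigr)$, with $v$ and $t$ integral. Every nonzero dual vector thus has length at least $1$. Apply Theorem 1:1 to the point $(0,Dy)$.

We use $X_1,\dots,X_n$ for indeterminates. By a *functional at $x$* we mean an expression
$$\vartheta(P)=\sum_{|\gamma|\le k}\vartheta_\gamma\,\frac{\partial^\gamma P(x)}{\gamma!},\qquad\text{with}\quad|\vartheta|_\infty=\max_\gamma|\vartheta_\gamma|.$$

**LEMMA 2:3.** *Let $x$ be $D$-free, and let $\vartheta$ be a functional at $x$ such that*
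$$|\vartheta|_\infty\le DT^{-3(k+1)},\qquad\|\vartheta(X^\beta)\|\le T^{-4(k+1)}\quad(|\beta|\le2k+2).$$
*Then $|\vartheta|_\infty\le1/T$.*

If $D<2T$ the first hypothesis gives the conclusion. Suppose then that $D\ge2T$ and $|\vartheta|_\infty>1/T$. We shall construct an integer polynomial with moderate coefficients on which $|\vartheta|$ is nearly $\frac14$.

Put $b(h)=\max_\gamma h^{-|\gamma|}|\vartheta_\gamma|$. The continuous function $(T^2h)^{k+1}b(h)$ exceeds $1$ at $h=1$. At $h=1/D$ it is at most $T^{2k+2}|\vartheta|_\infty/D<\frac14$. We may therefore fix $h\in[1/D,1]$ with
$$(T^2h)^{k+1}b(h)=\tfrac14.\tag{1}$$
The seminorm
$$|P|_h=\sum_{|\gamma|\le k}h^{|\gamma|}\,|\partial^\gamma P(x)|/\gamma!$$
is submultiplicative, and $|\vartheta(P)|\le b(h)|P|_h$. The polynomials $Z_0=1$ and $Z_i=(X_i-x_i)/h$ have seminorm $1$. For some $|\gamma|\le k$ we have $|\vartheta(Z_1^{\gamma_1}\cdots Z_n^{\gamma_n})|=b(h)$.

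Apply Lemma 2:2 with $y=T^2h$, and again with each $y=-T^2x_i$. With the resulting integers form
$$c_0=\langle M^{(0)},u(X)\rangle+M^{(0)}_0,\qquad c_i=T^2X_i+\langle M^{(i)},u(X)\rangle+M^{(i)}_0 .$$
For $0\le i\le n$ the value of $c_i-T^2hZ_i$ at $x$ is at most $n^2/D\le n^2h$ in modulus. The moduli of its other Taylor coefficients at $x$ have sum at most $n^CT$. Hence
$$\Bigl|\frac{c_i}{T^2h}-Z_i\Bigr|_h\le\frac{n^C}{T}=o(1).$$
By (1), the product $P=c_0^{\,k+1-|\gamma|}c_1^{\gamma_1}\cdots c_n^{\gamma_n}$ satisfies $|\vartheta(P)|=\frac14+o(1)$.

On the other hand, each $c_i$ has degree at most two, and has integer coefficients whose moduli sum to at most $n^CT^2\le T^3$. So $P$ has degree at most $2k+2$, and has integer coefficients whose moduli sum to at most $T^{3(k+1)}$. The second hypothesis gives $\|\vartheta(P)\|\le T^{-(k+1)}$, a contradiction.

## 3. The distribution of the derivatives at one point.

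Let $G=(G_1,\dots,G_m)$ consist of independent sign polynomials of degree $d$, with $1\le m\le n^A$. Its *jet* $j^kG(x)$ is the list of the numbers $\partial^\gamma G_\alpha(x)/\gamma!$ with $|\gamma|\le k$. We put
$$Y(x)=R^{-d}j^kG(x)\in\mathbb R^N,\qquad N=m\binom{n+k}{k}\le n^C .$$
Fourier transforms are formed with $e^{i\pi\theta\cdot z}$.

**LEMMA 3:1.** *There is a number $\rho=n^C$ such that, at every $D$-free point $x$,*
$$|\mathbb E\,e^{i\pi\theta\cdot Y(x)}|\le e^{-Nn^4}\quad\text{whenever}\quad|\theta|>\rho,\ \ |\theta|_\infty\le n^4N^2D.$$

The characteristic function is a product of cosines, and $|\cos\pi t|\le e^{-\|t\|^2}$. The vector $\theta$ consists of one functional at $x$ for each $\alpha$. So it suffices to prove that a single functional $\theta$ with $|\theta|_\infty\le n^4N^2D$ and
$$\sum_{|\beta|\le d}\|R^{-d}\theta(X^\beta)\|^2\le Nn^4$$
must satisfy $|\theta|_\infty\le n^C$.

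Put $d'=d-2k-2$. There are at least $2^dn^{d'-1}$ squarefree monomials $\mu$ of degree $d'$ in the variables of $I_1\cup I_2$. A monomial of degree at most $d$ is divisible by at most $2^d$ of them. Hence for some $\mu$ the functional $\vartheta(P)=R^{-d}\theta(\mu P)$ satisfies
$$\|\vartheta(X^\beta)\|\le n^{C-d'/2}\qquad(|\beta|\le2k+2).\tag{2}$$
Since $x\in\Omega$, the number $R^{-d}|\mu(x)|$ lies between $n^{-C-d'/2}$ and $n^{C-d'/2}$. The Taylor coefficients at $x$, of orders at most $k$, of
$$\mu/\mu(x)=\prod\bigl(1+(X_i-x_i)/x_i\bigr)$$
and of its reciprocal are at most $n^k$ in modulus. It follows that
$$n^{-C-d'/2}|\theta|_\infty\le|\vartheta|_\infty\le n^{C-d'/2}|\theta|_\infty.\tag{3}$$

Our choice of $C_0$ makes $d'\ge8(k+1)B+C$. Then (2) and (3) supply the hypotheses of Lemma 2:3, and $|\vartheta|_\infty\le1/T$. For $|\beta|\le k$ we thus have $|\vartheta(X^\beta)|\le n^C/T<\frac12$, so that (2) bounds $|\vartheta(X^\beta)|$ itself. Expanding $\vartheta_\gamma=\vartheta((X-x)^\gamma)$ gives $|\vartheta|_\infty\le n^{C-d'/2}$. The lemma now follows from (3).

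It matters below that the exponent of $\rho$ does not depend on $B$ or $d$. We write $E^\varepsilon$ for the set of points within $\varepsilon$ of $E$.

**THEOREM 3:1.** *There is a radius $\sigma=n^{-C}$ with the following property. Let $T\le D\le D_0$ and $\varepsilon=1/(n^3D)$, and let $U$ be uniform in the ball of radius $\sigma$ about $0$ in $\mathbb R^N$. There is a random vector $W$, with $G,U,W$ independent, such that for every $D$-free $x$ and every $E\subset\mathbb R^N$,*
$$\mathbb P\bigl(Y(x)\in E\bigr)\le4\,\mathbb P\bigl(Y(x)+W+U\in E^\varepsilon\bigr)+e^{-n^3}.$$
*The law of $W$ does not depend on $x$ or $E$.*

Let $\upsilon$ be the law of $U$. We first invert $\hat\upsilon$ on $|\theta|\le\rho$, by a classical device [20, §2.6]. Let $\hat K$ be the convolution of the indicators of the balls of radii $N\rho$ and $(N+1)\rho$ about $0$, divided by the volume of the smaller ball. Then $\hat K=1$ for $|\theta|\le\rho$. By Schwarz's inequality and Plancherel's theorem,
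$$\int|K|\le(1+1/N)^{N/2}\le2 .$$
Since $\hat K$ is supported in $|\theta|\le3N\rho$, Bernstein's inequality gives $\int|K-K*\upsilon|\le CN\rho\sigma$. Choose $\sigma$ so that this is at most $\frac12$. The signed measure
$$\kappa=\sum_{j\ge0}(K-K*\upsilon)^{*j}$$
has total variation at most $2$, and $\hat\kappa\hat\upsilon=1$ for $|\theta|\le\rho$.

Next let $V$ be independent of $G$ and have independent coordinates with the Fejér density whose transform is $(1-|t|/(n^4N^2D))_+$. A coordinate exceeds $\varepsilon/\sqrt N$ in modulus with probability $O(n^{-1}N^{-3/2})$. Thus $|V|\le\varepsilon$ with probability at least $\frac12$, and
$$\mathbb P(Y(x)\in E)\le2\int_{E^\varepsilon}p,$$
where $p$ is the density of $Y(x)+V$.

The transform of $p-p*\kappa*\upsilon$ vanishes for $|\theta|\le\rho$ and for $|\theta|_\infty>n^4N^2D$. Elsewhere it is at most $3e^{-Nn^4}$, by Lemma 3:1. Fourier inversion gives
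$$|p-p*\kappa*\upsilon|\le3(n^4N^2D)^Ne^{-Nn^4}.$$
Always $|Y(x)|_\infty\le n^{d+1}$, so we may suppose that $E^\varepsilon$ lies in a cube of side $n^{d+2}$. As $\log D=O(n\log n)$, the integral of the last bound over that cube is less than $\frac12e^{-n^3}$. Finally replace $\kappa$ by $|\kappa|$, and let $W$ be the sum of $V$ and an independent vector whose law is proportional to $|\kappa|$. This proves the theorem.

## 4. A transversality theorem.

Let $\mathcal X(R,\delta)$ be the set of $x$ with $|x|\le R$ which have at least $\delta n$ coordinates of modulus at least $R/(\sqrt n\log n)$. For example, $[1,2]^n\subset\mathcal X(2\sqrt n,1)$.

Let $\mathcal E$ be the event that all partial derivatives of orders $0$ to $k+1$ of all the $R^{-d}G_\alpha$ are at most $n^2$ in modulus on $|x|\le2R$. Then
$$\mathbb P(\mathcal E)\ge1-e^{-n^3}.\tag{4}$$
Indeed, at a fixed point each derivative is a sum of signs with variance bounded in terms of $d$. By Hoeffding's inequality it exceeds $n^2/2$ with probability at most $2e^{-c_dn^4}$. The derivatives of the next order are always at most $n^{O(d)}$, so a net of $e^{O(n\log n)}$ points gives (4).

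A set $\Sigma_0\subset\mathbb R^n\times\mathbb R^N$ will be called *thin* if it has the following property. For each $|x|\le2R$, each ball in $\mathbb R^N$ of radius $r\le1$, and each $\eta\in[e^{-n^2},1]$, the proportion of points $z$ of the ball for which $(x,z)\in\Sigma_0^\eta$ is at most $(n^A\eta/r^2)^n$.

**THEOREM 4:1.** *Given $k$ and $A$ there is a constant $C_0$ such that the following holds for fixed $0<\delta\le1$, fixed $d\ge C_0/\delta$, and all large $n$. Let $m\le n^A$ and $1\le R\le n$. Let $F:\mathbb R^n\to\mathbb R^N$ have Lipschitz constant at most $n^A$. Let $\Sigma_0$ be thin, and let $\Sigma_1\subset\mathbb R^n\times\mathbb R^N$ be algebraic, of degree at most $n^A$ and codimension at least $n+1$. Then, with probability at least $1-n^{-An}$, there is no $x\in\mathcal X(R,\delta)$ for which $(x,F(x)+Y(x))$ is within $n^{-C_0n/\delta}$ of both $\Sigma_0$ and $\Sigma_1$.*

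Call such a point *bad*, and put $H=F+Y$. On $\mathcal E$ the map $H$ has Lipschitz constant at most $n^C$ in $|x|\le2R$.

At most $n/\log^2n$ coordinates of a point of $\mathcal X(R,\delta)$ exceed $R\log n/\sqrt n$ in modulus. So for each such point we can choose $I_1,I_2$ among the indices for which
$$R/(\sqrt n\log n)\le|x_i|\le R\log n/\sqrt n .$$
There are at most $3^n$ choices, and we fix one.

Let $t(x)$ be the least integer $t\ge T$ with $\|tu(x)\|\le1$. If $t(x)\ge D_0$, or there is no such integer, give $x$ the *type* $D=D_0$. Otherwise give it the type $D=2^jT$ for which $D\le t(x)<2D$. There are $O(n\log n)$ types.

Suppose that $\mathcal E$ holds and $x$ is bad of type $D$, and put $\varepsilon=1/(n^3D)$. The cube $x+[-\varepsilon,\varepsilon]^n$ lies in $\Omega$. On it, $tu$ differs from $tu(x)$ by less than $\frac12$ for every $t\le2D$. Hence all its points are $D$-free, and if $D<D_0$ they all belong to $\mathcal R$. Also $(x',H(x'))$ is within $n^C\varepsilon$ of both sets, for every $x'$ in the cube.

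For $D<D_0$, let $\Omega_D$ be the set of $D$-free points of $\mathcal R$, and let $\Sigma=\Sigma_0$. For $D=D_0$, let $\Omega_D$ be the set of all $D$-free points, and let $\Sigma=\Sigma_1$. Apply Markov's inequality to the volume of the set of $x'\in\Omega_D$ with $(x',H(x'))$ within $n^C\varepsilon$ of $\Sigma$, and then use Theorem 3:1. The probability that $\mathcal E$ holds and a bad point of type $D$ exists is at most
$$\varepsilon^{-n}\int_{\Omega_D}\Bigl[4\,\mathbb P\bigl((x,H(x)+W+U)\in\Sigma^\eta\bigr)+e^{-n^3}\Bigr]dx,\qquad\eta=n^C\varepsilon .\tag{5}$$
Here $e^{-n^2}\le\eta\le1$. Since $\varepsilon^{-n}=e^{O(n^2\log n)}$, the term $e^{-n^3}$ contributes less than $e^{-n^2}$. By (4), so does the part of the probability in (5) on which $\mathcal E$ fails. We now fix $G$ in $\mathcal E$, fix $W$, and average over $U$.

Suppose $D<D_0$. By thinness the probability in (5) is at most $(n^C\varepsilon)^n$. By Lemma 2:1 its contribution is at most $n^{Cn}T^{-s/3}$.

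Suppose $D=D_0$. Divide the ball $|x|\le2R$ into at most $n^{Cn}$ pieces, on each of which $(x,H(x))$ varies by at most $\sigma/N$. The map
$$(x,U)\longmapsto(x,H(x)+W+U)$$
preserves volume. It carries the product of one piece with $\{|U|\le\sigma\}$ into a ball of radius $(1+1/N)\sigma$ in $\mathbb R^{n+N}$. The volume of that ball is at most $e\,4^n$ times the $N$-dimensional volume of $\{|U|\le\sigma\}$. By Theorem 1:2, a proportion at most $(n^C\varepsilon)^{n+1}$ of it lies in $\Sigma_1^\eta$. The contribution to (5) is therefore at most $n^{Cn}\varepsilon\le n^{Cn}T^{-n}$.

Sum over the types and the choices of $I_1,I_2$. A bad point exists with probability at most
$$n^{Cn-B\delta n/13}+e^{-n^2/2}.$$
The constant $C$ does not depend on $B$, and $B\delta\ge C_1$. For large $C_1$ the bound is less than $n^{-An}$, as asserted.

**THEOREM 4:2.** *Given $k$ and $A$ there is a constant $C_0$ such that the following holds for fixed $0<\delta\le1$, fixed $d\ge C_0/\delta$, and all large $n$. Let $G$ consist of $m\le n^A$ independent sign polynomials of degree $d$, and let $1\le R\le n$. Let $\Sigma\subset\mathbb R^N$ be any algebraic set of $k$-jets, of degree at most $n^A$ and codimension greater than $n$. Let $F$ be any map from a set $\mathcal X\subset\mathcal X(R,\delta)$ to $\mathbb R^N$ with Lipschitz constant at most $n^A$. Then, with probability at least $1-n^{-An}$,*
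$$\operatorname{dist}\bigl(F(x)+R^{-d}j^kG(x),\ \Sigma\bigr)>n^{-C_0n/\delta}\qquad\text{for all }x\in\mathcal X .$$

Extend $F$ to $\mathbb R^n$ by Kirszbraun's theorem, and take $\Sigma_0=\Sigma_1=\mathbb R^n\times\Sigma$. By Theorem 1:2, with $q=n$, this set is thin once $A$ is replaced by a larger number depending on $k$ and $A$. Theorem 4:1 then applies.

Taking $F=0$, we see that for large fixed $d$ each of the following holds on $[1,2]^n$ with probability at least $1-n^{-n}$.

- A sign polynomial has only nondegenerate critical points.
- A system of $2n$ sign polynomials is an immersion.
- A vector field of $n$ sign polynomials has only hyperbolic zeros. Here $\Sigma$ is given by $G=0$ and $\det(G'\otimes I+I\otimes G')=0$.

Some restriction on the points, and some growth of $d$ with $A$, are both necessary. Let $k=m=1$. The jet at $x=0$ always lies in $\{-1,1\}^{n+1}$, which has degree $2$ and codimension $n+1$. The jet at $x=(1,\dots,1)$ always lies in a finite integer grid of degree at most $n^{d+2}$.

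## 5. Conditions for a minimum after a perturbation by signs.

From now on $k=2$, and we write $g_0=f$. Let $\mathcal A\subset\{1,\dots,m\}$ have $a\le n$ elements, and let $J$ be the matrix with rows $\nabla g_\alpha$, $\alpha\in\mathcal A$. Put
$$\omega=\det JJ^{\mathsf T},\qquad\ell=\operatorname{adj}(JJ^{\mathsf T})\,J\nabla f,\qquad
\Phi=\det\begin{pmatrix}\omega\nabla^2f-\sum\ell_\alpha\nabla^2g_\alpha&J^{\mathsf T}\\ J&0\end{pmatrix},$$
with $\Phi=\det\nabla^2f$ when $a=0$. Let $\Sigma(\mathcal A)$ be the set of $2$-jets of $(g_0,\dots,g_m)$ which satisfy
$$g_\alpha=0\ \ (\alpha\in\mathcal A),\qquad\operatorname{rank}(\nabla f,J^{\mathsf T})\le a,\tag{6}$$
$$\Phi\cdot\prod_{\beta\notin\mathcal A,\ \beta\ge1}g_\beta=0.\tag{7}$$

**LEMMA 5:1.** *The set $\Sigma(\mathcal A)$ is algebraic, of degree $O(n^2+m)$ and codimension at least $n+1$. At a feasible point which is degenerate, the jet belongs to some $\Sigma(\mathcal A)$.*

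The degree is read from the equations. The jets with $g_\alpha=0$ for $\alpha\in\mathcal A$ and $\operatorname{rank}J<a$ have codimension $a+(n-a+1)=n+1$. Where $J$ has rank $a$, conditions (6) define a manifold of codimension $n$. They leave $\nabla^2f$ and the other values $g_\beta$ free, and the left side of (7) is a nonzero polynomial in these variables. This proves the first statement.

Let $\mathcal A^*$ be the set of constraints vanishing at a degenerate point. If it has more than $n$ elements, take any $n$ of them for $\mathcal A$. If it has at most $n$ elements and (a) fails, take $\mathcal A=\mathcal A^*$; then $\Phi=0$. If (a) holds and some multiplier $l_\beta$ is zero, take $\mathcal A=\mathcal A^*\setminus\{\beta\}$. In the remaining case take $\mathcal A=\mathcal A^*$. Then $l=-\ell/\omega$, and singularity of the Hessian of $L$ on the kernel of $J$ gives $\Phi=0$.

**THEOREM 5:1.** *For every $A$ there is a $d_0(A)$ such that the following holds for fixed $d\ge d_0(A)$ and all large $n$. Let $m\le n^A$. Let $g_0,\dots,g_m$ be any functions of class $C^3$ on $[1,2]^n$ whose partial derivatives of orders at most three are bounded by $n^A$. Let $G_0,\dots,G_m$ be independent sign polynomials of degree $d$. Then, with probability at least $1-n^{-n}$, the problem with data*
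$$g_\alpha+n^{-A}(2\sqrt n)^{-d}G_\alpha\qquad(\alpha=0,\dots,m)$$
*is nondegenerate at every feasible point of the open cube.*

Use Theorem 4:2 with $R=2\sqrt n$, $\delta=1$, $F=n^Aj^2g$ and $\Sigma=n^A\Sigma(\mathcal A)$. Replace the exponent $A$ in that theorem by one large enough to cover the Lipschitz constant of $F$, the degree of $\Sigma$, and a summation over the at most $(m+1)^n$ sets $\mathcal A$. Lemma 5:1 completes the proof.

By (4), the perturbation and its partial derivatives up to the third order are at most $n^{2-A}$, except with probability $e^{-n^3}$. It can thus be made smaller than any given negative power of $n$.

## 6. The probability of property Q.

We now let the data themselves be sign polynomials, and consider the whole of $\mathbb R^n$. Two kinds of points need attention: those close to a coordinate subspace of small dimension, and those close to infinity. In this section $c_d$ and $C_d$ denote positive constants depending on $d$.

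**LEMMA 6:1.** *Let $P_1,\dots,P_M$ be independent copies of $\sum_\iota\xi_\iota w_\iota(y)$, where the $\xi_\iota$ are independent signs and the $w_\iota$ are fixed polynomials of degree at most $d$ in $v\le M$ variables. Put $q(y)=(\sum w_\iota(y)^2)^{1/2}$. Except with probability at most $8(100dM/v)^ve^{-c_0M}$, where $c_0>0$ is absolute, every $y$ satisfies $P_i(y)\le-q(y)/2$ for at least $M/20$ indices $i$.*

The fourth moment of $P_i(y)$ is at most $3q(y)^4$. By symmetry and the Paley–Zygmund inequality, the stated inequality has probability at least $3/32$ for each $y$. Whether it holds is determined by the signs of $P_i$ and $4P_i^2-q^2$. The two parts of Theorem 1:3 now give the lemma.

**THEOREM 6:1.** *There is an absolute constant $d_0$ with the following property. For each fixed $d\ge d_0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and every $m\ge0$, independent sign polynomials $f,g_1,\dots,g_m$ of degree $d$ have no degenerate feasible point in $\mathbb R^n$, with probability at least $1-e^{-cn}$.*

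*The number of constraints.* If $m\ge C_dn$, apply Lemma 6:1 to $g_1,\dots,g_m$. Here $v=n$ and $q\ge1$, so no feasible point exists, except with probability $e^{-n}$. We may therefore suppose $m\le C_dn$.

*Nearly sparse points.* Make each $g_\alpha$ into a form $\hat g_\alpha$ of degree $d$ by a new coordinate with index $\infty$. Represent $x$ by the unit vector $\hat x$ which is a positive multiple of $(x,1)$. If $x$ is feasible and degenerate, then by (6) there is a unit vector $\lambda\in\mathbb R^{m+1}$ such that
$$\hat g_\alpha(\hat x)\ge0\quad(1\le\alpha\le m),\qquad\sum_{\alpha=0}^m\lambda_\alpha\,\partial_j\hat g_\alpha(\hat x)=0\quad(1\le j\le n).\tag{8}$$

Polarize $\sum\lambda_\alpha\hat g_\alpha$ to a multilinear form in $\lambda$ and $d$ further vectors. At fixed unit vectors it is a sum of signs with variance at most $1$. Hoeffding's inequality, with nets of mesh $1/(2d+2)$ on the unit spheres, bounds its norm by $C_d\sqrt n$ except with probability $e^{-n}$. Consequently the maps $(\hat g_\alpha)_\alpha$ and $\sum\lambda_\alpha\nabla\hat g_\alpha$, for all unit $\lambda$, have Lipschitz constant at most $C_d\sqrt n$ on the unit ball.

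Put $\tau=d^{-1/4}$ and $r=\lfloor\tau^2n\rfloor$. Let $S$ index $r$ coordinates of $\hat x$ of largest modulus, and let $h$ be $\hat x$ with the other coordinates replaced by zero. We claim that, except with probability $e^{-c_dn}$, every solution of (8) satisfies
$$|\hat x-h|\ge c_d.\tag{9}$$
In proving this we may assume $|h|\ge\frac12$.

If $m\ge\tau n$, apply Lemma 6:1 for each possible $S$ to the forms $\hat g_1,\dots,\hat g_m$ restricted to the variables of $S$. Then $M=m$ and $v=r$.

If $m<\tau n$, apply it instead to the polynomials $\sum_\alpha\lambda_\alpha\partial_j\hat g_\alpha(h)$ in the variables $(h,\lambda)$, for $j\in\{1,\dots,n\}\setminus S$. They involve disjoint sets of signs and have the same law. Then $n/2\le M\le n$ and $v\le3\tau n$.

In both cases the logarithm of $\binom{n+1}{r}(100dM/v)^v$ is $O(M\tau\log d)$, with an absolute implied constant. For large $d$ this is less than $c_0M/2$. So the conclusion of the lemma holds for all $S$, except with probability $e^{-c_dn}$. In both cases $q\ge c_d$ when $|h|\ge\frac12$ and $|\lambda|=1$. Thus at least $c_dn$ of the quantities in (8) become less than $-c_d$ when $\hat x$ is replaced by $h$. The Lipschitz bound now gives (9).

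By (9), at least $r$ coordinates of $\hat x$ have modulus at least $c_d/\sqrt{n+1}$. Let $o$ index a coordinate of largest modulus, and let $y\in\mathbb R^n$ be $\hat x/\hat x_o$ with the coordinate $o$ omitted. Let $R$ be the power of two with $R/2<1/|\hat x_o|\le R$. Then $1\le R\le n$ and
$$y\in\mathcal X(R,\delta),\qquad\delta=\tau^2/2=1/(2\sqrt d).$$
Setting the coordinate $o$ equal to $1$ in the forms $\hat g_\alpha$ gives independent sign polynomials $G_\alpha(y)$.

We shall apply Section 4 to these, with $k=2$ and an absolute constant $A$. The requirement $d\ge C_0/\delta=2C_0\sqrt d$ is then met for all $d$ beyond an absolute constant. There are at most $C_d^{\,n}$ choices of $o$, $R$ and $\mathcal A$. It therefore suffices to bound by $2n^{-n}$, for each choice, the probability that the jet lies in $\Sigma(\mathcal A)$ at a point $x$ with $y\in\mathcal X(R,\delta)$. If $o=\infty$, then $y=x$, and this follows from Theorem 4:2 and Lemma 5:1.

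*The other charts.* Let $o\ne\infty$. Euler's identity expresses the derivative in the coordinate $o$ through the other derivatives and the value. Conditions (6) then imply that, for some nonzero $\lambda$ indexed by $\{0\}\cup\mathcal A$, the function $\Lambda=\sum\lambda_\alpha G_\alpha$ satisfies at $y$
$$G_\alpha=0\ \ (\alpha\in\mathcal A),\qquad\partial_i\Lambda=0\ \ (i\ne o,\infty),\qquad d\lambda_0G_0-y_\infty\partial_\infty\Lambda=0.\tag{10}$$
Regard (10) as $a+n$ linear equations in the jet $z=R^{-d}j^2G(y)$. Let $\mathcal F$ be the set of pairs $(y,z)$ satisfying them for some $\lambda\ne0$. The existence of $\lambda$ is expressed by minors, so $\mathcal F$ is algebraic of degree $O(n)$. Let $\Sigma_0$ be the part of $\mathcal F$ where $|y|\le R$ and $|z|_\infty\le n^2$.

We show that $\Sigma_0$ is thin. Here $N\le n^4$, and the exponents $C$ will be absolute. If $(y,z)$ is within $\eta$ of $\Sigma_0$, then (10) holds up to errors $n^C\eta$ for some $\lambda$ which has one coordinate $\pm1$ and the others in $\eta\mathbb Z\cap[-1,1]$.

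For fixed $y$ and $\lambda$, the left sides of (10) involve disjoint sets of coordinates of $z$. The first $a+n-1$ of them have norm at least $1$, and the last has norm at least $|\lambda_0|$. For $z$ uniform in a ball of radius $b\le1$, any $j$ orthonormal linear forms have joint density at most $(\sqrt N/b)^j$. The approximate equations therefore have probability at most
$$\frac{(n^C\eta/b)^{a+n}}{\max(\eta,|\lambda_0|)}.$$
The sum of $1/\max(\eta,|\lambda_0|)$ over the possible $\lambda$ is at most $n^C(3/\eta)^a$, since $\log(1/\eta)\le n^2$. As $a\le n$, the total probability is at most $(n^C\eta/b^2)^n$. This is thinness.

It remains to define $\Sigma_1$. For $y_\infty\ne0$ the passage from $x$ to $y$ is a change of coordinates, and $g_\alpha(x)=y_\infty^{-d}G_\alpha(y)$. So $j^2g(x)$ is an invertible linear function of $z$, with coefficients which are polynomials in $y$ and $1/y_\infty$ of degree bounded in terms of $d$. Substitute it in the equations of $\Sigma(\mathcal A)$, clear the powers of $y_\infty$, and adjoin the equations of $\mathcal F$. This defines an algebraic set $\Sigma_1$ of degree at most $n^3$.

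Where $y_\infty\ne0$, its codimension is at least $n+1$ by Lemma 5:1. Where $y_\infty=0$, the last equation of (10) gives $\lambda_0=0$ or $G_0=0$.

- If $\lambda_0=0$, a matrix of first derivatives with $n-1$ rows and $a$ columns has dependent columns. This has codimension $n-a$.
- If $G_0=0$, we have that equation, and also dependent columns in a matrix with $n-1$ rows and $a+1$ columns. Together these have codimension at least $n-a$.

With the $a$ equations $G_\alpha=0$ and the equation $y_\infty=0$, the codimension is again at least $n+1$.

On the event $\mathcal E$, a point of the kind to be excluded has $(y,Y(y))\in\Sigma_0\cap\Sigma_1$. By Theorem 4:1 and (4), the probability that one exists is at most $2n^{-n}$. The theorem is proved.

**COROLLARY.** *Under the hypotheses of Theorem 6:1, the following statements hold together with probability at least $1-e^{-cn}$. Property Q holds at every feasible point. A feasible point is a relative minimum if and only if it satisfies Karush's necessary conditions of the first and second order, and if and only if it satisfies his sufficient conditions of the second order.*

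The exponential form of the bound in Theorem 6:1 cannot be improved. Let $2\le m\le n$. With probability $\frac14$ the polynomial $g_1(t,0,\dots,0)$ has constant term $1$ and leading coefficient $-1$, and so has a positive root. With conditional probability $2^{-O(dn)}$, all the monomials $x_1^j$ and $x_1^jx_i$ have opposite coefficients in $g_1$ and $g_2$. Then both constraints vanish at the root, with opposite gradients. By symmetry the other constraints are satisfied there with probability at least $2^{-m}$. Hence a degenerate feasible point exists with probability at least $e^{-C_dn}$.

## LIST OF REFERENCES

1. Karush, W., *Minima of Functions of Several Variables with Inequalities as Side Conditions*, M.S. dissertation, University of Chicago, 1939.
2. Thom, R., Un lemme sur les applications différentiables, Boletín de la Sociedad Matemática Mexicana (2), vol. 1 (1956).
3. Spingarn, J. E., and Rockafellar, R. T., The generic nature of optimality conditions in nonlinear programming, Mathematics of Operations Research, vol. 4 (1979).
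4. Nie, J., Optimality conditions and finite convergence of Lasserre's hierarchy, Mathematical Programming, vol. 146 (2014).
5. Bolte, J., Hochart, A., and Pauwels, E., Qualification conditions in semi-algebraic programming, SIAM Journal on Optimization, vol. 28 (2018).
6. Hamada, N., Hayano, K., and Teramoto, H., Constraint qualification for generic parameter families of constraints in optimization, arXiv:2510.02381.
7. Tikhomirov, K., Singularity of random Bernoulli matrices, Annals of Mathematics, vol. 191 (2020).
8. Campos, M., Jenssen, M., Michelen, M., and Sahasrabudhe, J., The singularity probability of a random symmetric matrix is exponentially small, arXiv:2105.11384.
9. Hu, X., Song, Z., and Wu, X., Sharp singularity asymptotics for discrete random matrices, arXiv:2609.39463.
10. Nguyen, H., On a condition number of random polynomial systems, arXiv:1403.4293.
11. Ergür, A. A., Paouris, G., and Rojas, J. M., Probabilistic condition number estimates for real polynomial systems I, arXiv:1611.01246.
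12. Ono, K., and Swaminathan, A., On a conjecture of Browning and Sawin on random hypersurfaces with sign coefficients, arXiv:2609.18879.
13. Rudelson, M., and Vershynin, R., The Littlewood–Offord problem and invertibility of random matrices, Advances in Mathematics, vol. 218 (2008).
14. Kuperberg, G., Lovett, S., and Peled, R., Probabilistic existence of regular combinatorial structures, Geometric and Functional Analysis, vol. 27 (2017).
15. Poonen, B., Bertini theorems over finite fields, Annals of Mathematics, vol. 160 (2004).
16. Banaszczyk, W., New bounds in some transference theorems in the geometry of numbers, Mathematische Annalen, vol. 296 (1993).
17. Basu, S., and Lerario, A., Hausdorff approximations and volume of tubes of singular algebraic sets, Mathematische Annalen, vol. 387 (2023).
18. Devroye, L., Györfi, L., and Lugosi, G., *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.
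19. Warren, H. E., Lower bounds for approximation by nonlinear manifolds, Transactions of the American Mathematical Society, vol. 133 (1968). For zero signs see Pollack, R., and Roy, M.-F., On the number of cells defined by a set of polynomials, Comptes Rendus de l'Académie des Sciences, Série I, vol. 316 (1993).
20. Rudin, W., *Fourier Analysis on Groups*, Interscience, 1962.
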